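# Optimal Rates for Many E-values under One Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\varepsilon$-differentially private e-value for testing $\mathbb P$ against $\mathbb Q$ has a known optimal growth rate $\mathfrak R_\varepsilon(\mathbb Q\Vert\mathbb P)$. We ask what is possible when each of $n$ records has $K$ attributes, and one e-value per attribute must be released under a single privacy budget. Dividing the budget gives total e-power $O(n)$. We determine the optimal e-power per hypothesis, with its exact leading constant, for every subexponential $K$, both for independent and for arbitrarily dependent attributes. The answer involves the capacity of the Z-channel. It shows that, when $\mathbb Q\ll\mathbb P$, linearly many hypotheses can all be tested at the single-hypothesis rate. It also shows that total e-power is quadratic in $n$: under arbitrary dependence and high privacy it is asymptotic to $\frac e4(n\varepsilon\,\mathrm{TV}(\mathbb P,\mathbb Q))^2$ for $K\gg n$. Private e-processes come arbitrarily close to the optimum at all sufficiently large times simultaneously.

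## 1 Introduction

A sensitive dataset is seldom collected to answer only one question. A genetic study, for example, measures many attributes of each participant and tests a hypothesis about each. E-values suit such studies, since they control the false discovery rate under any dependence between the tests [2, 3]. An *e-variable* is a non-negative statistic $E$ with mean at most one under the null. Its *e-power* is the mean of $\log E$ under the alternative.

Jacobsen, Gonzalez, Brown, Fawaz and Ramdas [1] recently found the best e-power of a single $\varepsilon$-differentially private (DP) e-variable for $\mathbb P^n$ against $\mathbb Q^n$. It is $(1+o(1))\,n\mathfrak R_\varepsilon(\mathbb Q\Vert\mathbb P)$, where

$$\mathfrak R_\varepsilon(\mathbb Q\Vert\mathbb P)=\min_{Q'}\ \mathrm{KL}(Q'\Vert\mathbb P)+\varepsilon\,\mathrm{TV}(Q',\mathbb Q).$$

When their experiments need two e-processes on the same data, they give each the budget $\varepsilon/2$. This approach scales badly. Since $\mathfrak R_\varepsilon\le\varepsilon\,\mathrm{TV}(\mathbb P,\mathbb Q)$, any division of $\varepsilon$ among $K$ tests leaves them a combined e-power of at most $n\varepsilon\,\mathrm{TV}(\mathbb P,\mathbb Q)$. We ask how much evidence one private dataset can really supply.

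Let a dataset consist of $n$ i.i.d. rows from a law $D$ on $\mathcal X^K$, with marginals $D_1,\dots,D_K$. A mechanism is $\varepsilon$-DP if replacing one whole row changes the probability of each output event by a factor of at most $e^\varepsilon$.

**Definition 1.1.** A *private e-vector* is the output $(E_1,\dots,E_K)\in[0,\infty)^K$ of one $\varepsilon$-DP mechanism, such that $\mathbb E^D[E_j]\le1$ for every $j$ and every $D$ with $D_j=\mathbb P$.

**Definition 1.2.** The *dependent model* consists of all $D$ whose marginals each equal $\mathbb P$ or $\mathbb Q$. The *independent model* consists of the product laws among these. The *optimal simultaneous e-power* in a model $\mathcal F$ is

$$G_{n,K}=\sup_{\text{private e-vectors}}\ \min_j\ \inf_{D\in\mathcal F:\,D_j=\mathbb Q}\ \mathbb E^D[\log E_j].$$

We call $KG_{n,K}$ the *total e-power*.

Earlier work on multiple private e-values relies on composition. Csillag and Mesquita [4] divide a Rényi privacy budget equally. Kuang, Gang and Xia [5] concentrate a Gaussian privacy budget on promising hypotheses by peeling, as Dwork, Su and Zhang [6] did for p-values.

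A separate literature studies the private release of $K$ column means. Under pure DP this takes on the order of $K/\varepsilon$ rows at constant accuracy [7, 8], and related bounds are known for selection [9, 10]. These results locate the scale $K\asymp n\varepsilon$ up to constants. E-power depends on the exact exponent of rare errors under the null, which they do not determine. We know of no earlier characterization of $G_{n,K}$ for $K>1$.

Our contributions are:

- A formula for $G_{n,K}$ in both models, exact to first order whenever $K$ is subexponential in $n$ (Theorem 2.1).
- The exact threshold for the number of hypotheses that can all be tested at the rate $\mathfrak R_\varepsilon$, and the exact constant in the quadratic growth of total e-power (Corollary 2.2).
- Private e-processes that come within any fixed factor of $G_{t,K}$ at all times $t$ after a burn-in of order $\log(2K)$ (Theorem 3.1).
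- An efficient mechanism, based on the noise of Steinke and Ullman [8], with total e-power at least $(n\mathfrak R_\varepsilon)^2/10$ (Appendix B).

Quadratic growth may look impossible, because the entire output has KL divergence at most $n\varepsilon$ from its law under any null. That bound applies to each e-variable separately. Our e-values cannot be multiplied into a single one, since their rare false alarms may occur together.

### Preliminaries and Notation

Fix $\mathbb P\ne\mathbb Q$ and $\varepsilon>0$. Write $\Delta=\mathrm{TV}(\mathbb P,\mathbb Q)$, $R=\mathfrak R_\varepsilon(\mathbb Q\Vert\mathbb P)$ and $\theta(D)=\{j:D_j=\mathbb Q\}$. Logarithms are natural, and $h$ is the binary entropy.

The distance between two datasets is the number of rows in which they differ. By *group privacy*, output probabilities at distance $d$ differ by a factor of at most $e^{\varepsilon d}$. Asymptotic statements refer to the limit $n/\log(2K)\to\infty$, with auxiliary constants fixed, and "large $n$" means that this ratio is large.

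We use the following results of [1, Section 2].

**Fact 1.3.** There is a function $E^*>0$ with $\mathbb E^{\mathbb P}[E^*]=1$ whose logarithm takes values in an interval of length $\varepsilon$, such that, for $d\widetilde Q=E^*d\mathbb P$,

$$R=\mathbb E^{\mathbb Q}[\log E^*]=\mathrm{KL}(\widetilde Q\Vert\mathbb P)+\varepsilon\,\mathrm{TV}(\widetilde Q,\mathbb Q).$$

No $\varepsilon$-DP e-variable for $\mathbb P^n$ has e-power above $nR$ against $\mathbb Q^n$.

In particular $0<R\le\varepsilon\Delta$. Also $G_{n,K}\le nR$, since a tester for one column can simulate the other columns independently.

## 2 Batch Setting

### 2.1 Characterization of the Optimal Simultaneous E-power

The Z-channel with parameter $a$ always maps $0$ to $0$, and maps $1$ to $1$ with probability $a$. Its mutual information for a Bernoulli$(p)$ input, and its capacity [11], are

$$I_p(a)=h(pa)-p\,h(a),\qquad C(a)=\max_pI_p(a)=\log\big(1+a(1-a)^{(1-a)/a}\big).$$

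Here $C(0)=0$ and $C(1)=\log2$. Set $r=\Delta$ in the dependent model and $r=1$ in the independent model, and let $B=\varepsilon r$. Note that $B\ge R$.

**Theorem 2.1.** In both models, if $\log(2K)=o(n)$, then $G_{n,K}=(1+o(1))\,\Gamma_{n,K}$, where

$$\Gamma_{n,K}=\max_{0\le a\le1}\ a\cdot\min\{\,nR,\ nB-KC(a)\,\}.$$

The formula describes the optimal mechanism. It reports each true effect with probability $a$, and naming the reported set takes $KC(a)$ nats. That description and the log-evidence for any one discovery must together fit within $nB$. The log-evidence is not divided among the discoveries.

**Corollary 2.2.** Suppose $\log(2K)=o(n)$.

(a) $G_{n,K}=(1-o(1))\,nR$ if and only if $\limsup K/n\le(B-R)/\log2$.

(b) If $K/n\to\infty$, then

$$\frac{KG_{n,K}}{n^2}\longrightarrow\begin{cases}eB^2/4,&R\ge B/2,\\ eR(B-R),&R<B/2.\end{cases}$$

*Proof.* For sufficiency in (a), take $a=1$. Conversely, $\Gamma_{n,K}\sim nR$ forces the maximizer to satisfy $a\to1$ and $nB-KC(a)\ge(1-o(1))nR$.

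In (b), only values of $a$ with $C(a)\le nB/K\to0$ matter, and for these $C(a)\sim a/e$. Substituting $u=KC(a)/n$ gives the limit $e\max_{0\le u\le B}u\min\{R,B-u\}$. The maximum is at $u=\max\{B/2,B-R\}$. ∎

The threshold in (a) is positive whenever $\mathbb Q\ll\mathbb P$. Indeed, $R\le\varepsilon\Delta+\mathbb E^{\mathbb P}[\log E^*]$. The last term is negative by Jensen's inequality, since $E^*=1$ almost surely would give $R=0$.

Pinsker's inequality gives $R\ge\min_s\{2s^2+\varepsilon(\Delta-s)\}=\varepsilon\Delta-\varepsilon^2/8$. So in the dependent model, the first case of (b) applies whenever $\varepsilon\le4\Delta$.

Both halves of the proof of Theorem 2.1 use the following properties of $\Gamma$. We verify them in Appendix A.

**Lemma 2.3.** Fix $K$ and let $t>0$ be real.

(a) $\Gamma_{t,K}=a(t)A(t)$ for nondecreasing functions $a(t)\in(0,1]$ and $A(t)\in[tR/2,tR]$ satisfying $A(t)+KC(a(t))\le tB$.

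(b) $\Gamma_{t,K}\ge\frac{tR}2\min\{1,\frac{tR}{2K}\}$, and $\Gamma_{\lambda t,K}\ge\lambda^2\Gamma_{t,K}$ for $0<\lambda\le1$.

(c) For some $p\in[\frac14,\frac12]$, we have $\Gamma_{t,K}=\max_a a\min\{tR,\ tB-KI_p(a)\}$.

The Z-channel enters through counting. For $0\le m\le s\le K$, put $b(s,m)=\binom Km/\binom sm$. A uniform $s$-subset of $[K]$ contains a given $m$-set with probability $1/b(s,m)$. The usual entropy bounds on binomial coefficients give, for $s\ge1$,

$$\big|\log b(s,m)-KI_{s/K}(m/s)\big|\le\log(K+1).\tag{1}$$

### 2.2 Bounding the Optimal E-power

Fix a private e-vector and $\delta\in(0,1/4)$. We first need a tail version of the bound $nR$. Its proof uses the coupling method of [1, 12].

**Lemma 2.4.** If $D_j=\mathbb Q$, then $\Pr^D[\log E_j>n(R+3\delta)]\le e^{-\delta n}+2e^{-2n\delta^2/\varepsilon^2}$.

*Proof.* Let $X\sim D^n$. Obtain $\widetilde X$ by changing each entry of column $j$ to have law $\widetilde Q$, using a maximal coupling. Let $\widetilde D$ be the law of a row of $\widetilde X$. Then $dD'=d\widetilde D/E^*(x_j)$ defines a probability law with $D'_j=\mathbb P$.

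By Hoeffding's inequality, except with probability $2e^{-2n\delta^2/\varepsilon^2}$,

$$\varepsilon\,d(X,\widetilde X)\le n\big(\varepsilon\,\mathrm{TV}(\widetilde Q,\mathbb Q)+\delta\big),\qquad\sum_i\log E^*(\widetilde X_{ij})\le n\big(\mathrm{KL}(\widetilde Q\Vert\mathbb P)+\delta\big).$$

Let $\psi(x)$ be the probability that $\log E_j>n(R+3\delta)$ on input $x$. When both inequalities hold, group privacy gives

$$\psi(X)\le e^{n(R+2\delta)}\,\psi(\widetilde X)\Big/\prod_iE^*(\widetilde X_{ij}).$$

The right side has mean $e^{n(R+2\delta)}\mathbb E^{D'}[\psi]$, which is at most $e^{-\delta n}$ by Markov's inequality. ∎

We now choose hard laws $D_\theta$, indexed by $\theta\subseteq[K]$, with $\theta(D_\theta)=\theta$. In the independent model they are the product laws. In the dependent model, draw $(U,V)$ from a maximal coupling of $\mathbb P$ and $\mathbb Q$, and form the row that equals $V$ on $\theta$ and $U$ elsewhere. In either model, samples from $D_\theta^n$ and $D_\emptyset^n$ can be coupled to differ in at most $J\sim\mathrm{Bin}(n,r)$ rows.

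Let $\Theta$ contain each index independently with probability $p\in[\frac14,\frac12]$, and run the mechanism on a sample from $D_\Theta^n$. Let $S=\{j:E_j>e^{\delta n}\}$. The next lemma is a packing argument in the style of [7], with each output weighted by its e-value. It shows that every e-value pays for the description of $S$.

**Lemma 2.5.** For every $j$,

$$\Pr\big[S\subseteq\Theta\ \text{ and }\ \log E_j+\log b(|\Theta|,|S|)>n(B+2\delta)\big]\le e^{-\delta n}+e^{-2n\delta^2/\varepsilon^2}.$$

*Proof.* Let $\mu_\theta$ be the output law under $D_\theta$. Let $O_\theta$ be the set of outputs for which the event holds when $\Theta=\theta$. Group privacy and Hoeffding's inequality for $J$ give

$$\mu_\theta(O_\theta)\le e^{n(B+\delta)}\mu_\emptyset(O_\theta)+e^{-2n\delta^2/\varepsilon^2}.$$

Average over $\theta$ of a fixed size $s$. If an output belongs to any of these sets $O_\theta$, it belongs to a fraction $1/b(s,|S|)$ of them, and this fraction is less than $E_je^{-n(B+2\delta)}$. Since $E_j$ has mean at most one under $\mu_\emptyset$, the average of $\mu_\emptyset(O_\theta)$ is at most $e^{-n(B+2\delta)}$. ∎

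When $K\gg n$, we must also rule out a large contribution from many small e-values.

**Lemma 2.6.** Let $z\ge0$. Let $F_1,\dots,F_K\in[0,e^z]$ be functions of the output with $\mathbb E[F_j\mid j\notin\Theta]\le1$. Then $\mathbb E\sum_{j\in\Theta}\log F_j\le24(1+z)n\varepsilon$.

*Proof.* Let $Y$ be the output, $\pi_j=\Pr[j\in\Theta\mid Y]$ and $\omega_j=p(1-\pi_j)/(1-p)$. The hypothesis says that $\mathbb E[\omega_j(F_j-1)]\le0$. We claim that

$$\pi_j\log F_j-\omega_j(F_j-1)\le48(1+z)(\pi_j-p)^2.\tag{2}$$

If $\pi_j>3/4$, the left side is at most $z+1$, while $(\pi_j-p)^2\ge1/16$. If $\pi_j\le3/4$, then $\omega_j\ge1/12$. Maximizing over $F_j$ then bounds the left side by

$$\pi_j\log\frac{\pi_j}{\omega_j}-\pi_j+\omega_j\le\frac{(\pi_j-\omega_j)^2}{\omega_j}=\frac{(\pi_j-p)^2}{\omega_j(1-p)^2}\le48(\pi_j-p)^2.$$

This proves (2). Pinsker's inequality, independence of the coordinates of $\Theta$, and group privacy give

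$$2\sum_j\mathbb E(\pi_j-p)^2\le\sum_jI(\mathbf 1\{j\in\Theta\};Y)\le I(\Theta;Y)\le n\varepsilon,$$

where $I(\cdot\,;\cdot)$ is mutual information. Now sum the expectations of (2). ∎

*Proof of the upper bound in Theorem 2.1.* If $K<\sqrt n$, then $G_{n,K}\le nR\le\Gamma_{n,K}+K\log2$, which suffices. So assume $K\ge\sqrt n$, and take $p$ from Lemma 2.3(c) with $t=n$. If the e-vector has worst-case e-power $G$, then

$$pKG\le\mathbb E\sum_{j\in\Theta}\log\min\{E_j,e^{\delta n}\}+\mathbb E\sum_{j\in S}\log E_j.\tag{3}$$

The first term is at most $\min\{K\delta n,\ 24(1+\delta n)n\varepsilon\}$ by Lemma 2.6. For large $n$, Lemma 2.3(b) shows that this is $O(\delta)K\Gamma_{n,K}$, with a constant depending only on $R$ and $\varepsilon$.

For the second term, put $\hat p=|\Theta|/K$. Let $\mathcal G$ be the event that $|\hat p-p|\le\delta$, that $S\subseteq\Theta$, and that every $j\in S$ satisfies

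$$\log E_j\le\min\{n(R+3\delta),\ n(B+2\delta)-\log b(|\Theta|,|S|)\}.$$

Markov's inequality gives $\Pr[S\not\subseteq\Theta]\le Ke^{-\delta n}$. With Lemmas 2.4 and 2.5 and a union bound, we get $\Pr[\mathcal G^c]\le e^{-\Omega(n)}+2e^{-2K\delta^2}$.

Group privacy gives $\mathbb E[E_j]\le e^{n\varepsilon}$, so $\log^+E_j$ has $L^2$ norm at most $n\varepsilon+2$. By Cauchy–Schwarz, $\mathcal G^c$ contributes at most $K(n\varepsilon+2)\Pr[\mathcal G^c]^{1/2}=o(1)$.

On $\mathcal G$, put $\hat a=|S|/|\Theta|$. Since $I_p(a)$ is concave and non-negative in $p$, we have $I_{\hat p}(\hat a)\ge(1-4\delta)I_p(\hat a)$. Let $\lambda=(1-4\delta)/(1+3\delta/R)$. Convexity in $a$ gives $I_p(\lambda\hat a)\le\lambda I_p(\hat a)$. By (1), for large $n$, each $j\in S$ therefore has

$$\begin{aligned}\log E_j&\le\min\{n(R+3\delta),\ n(B+3\delta)-(1-4\delta)KI_p(\hat a)\}\\&\le(1+3\delta/R)\min\{nR,\ nB-KI_p(\lambda\hat a)\}.\end{aligned}$$

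Multiply by $|S|=K\hat p\hat a$ and apply Lemma 2.3(c) at the point $\lambda\hat a$. This gives $\sum_{j\in S}\log E_j\le(p+\delta)\lambda^{-2}K\Gamma_{n,K}$. Hence (3) yields $G\le(1+O(\delta)+o(1))\Gamma_{n,K}$, uniformly over e-vectors. Finally, let $\delta\to0$. ∎

### 2.3 Constructing Typical Sets and a Codebook

To match the bound, we need to know how many configurations $\theta$ can be plausible near one dataset. The triangle inequality shows that there is at most one within distance about $n\Delta/2$. We show that there are only subexponentially many all the way out to distance about $nr$.

Fix $0<\delta<\Delta/4$ and a set $H$ with $\mathbb Q(H)-\mathbb P(H)=\Delta$. Round $\log E^*$ down to a grid of spacing $\delta$ that starts at the left end of its interval, and call the result $f$. Then $f$ takes finitely many values in an interval of length $\varepsilon$, with $\mathbb E^{\mathbb P}[e^f]\le1$ and $\mathbb E^{\mathbb Q}[f]\ge R-\delta$.

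Put $N=\lceil\sqrt{n\log(2K)}\rceil$ and $k=\lceil4n/(N\Delta^2)\rceil$. Then $N=o(n)$, $\log(2K)=o(N)$ and $k\log(2K)=o(n)$. Call a dataset $x$ with $n$ rows *$\theta$-typical* if it satisfies the following conditions.

- **(T1)** $\sum_if(x_{ij})\ge n(R-2\delta)$ for all $j\in\theta$.
- **(T2)** The fraction of column $j$ lying in $H$ is at least $\mathbb Q(H)-\delta$ for $j\in\theta$, and at most $\mathbb P(H)+\delta$ for $j\notin\theta$.
- **(T3)** (Independent model only.) For every set of $N$ rows, the set of columns whose fraction in $H$ on those rows exceeds $\mathbb P(H)+\Delta/2$ differs from $\theta$ in fewer than $k$ elements.

Typicality depends only on the finitely many labels $(f(x_{ij}),\mathbf 1_H(x_{ij}))$. The same is then true of distances to typical sets, so these distances are measurable.

**Lemma 2.7 (List decoding).**

(a) A sample from $D^n$ is $\theta(D)$-typical with probability $1-o(1)$, uniformly over $D$ in the model.

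(b) Datasets typical for different sets are at distance at least $n(\Delta-2\delta)$.

(c) Uniformly in $x$, at most $e^{o(n)}$ sets $\theta$ have a $\theta$-typical dataset within distance $n(r-4\delta)$ of $x$.

*Proof.* For (a), Hoeffding's inequality and a union bound over columns give (T1) and (T2). In the independent model, a fixed set of $N$ rows misclassifies the columns independently, each with probability at most $e^{-N\Delta^2/2}$. So (T3) fails with probability at most $2^nK^ke^{-kN\Delta^2/2}\le2^nK^ke^{-2n}=o(1)$.

Part (b) follows from (T2), applied to a column on which the two sets disagree.

For (c), consider first the independent model. The dataset $x$ shares at least $4\delta n\ge N$ rows with a $\theta$-typical dataset. By (T3), $\theta$ is determined by $x$, a choice of $N$ rows, and fewer than $k$ corrections. There are at most $\binom nN(K+1)^k=e^{o(n)}$ possibilities.

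In the dependent model, $x$ agrees with a $\theta$-typical dataset on some set $\mathcal I$ of exactly $m=n-\lfloor n(\Delta-4\delta)\rfloor$ rows. Let $y_j=\#\{i\in\mathcal I:x_{ij}\in H\}$. By (T2),

$$y_j\ge n(\mathbb P(H)+3\delta)\ \text{ for }j\in\theta,\qquad y_j\le n(\mathbb P(H)+\delta)\ \text{ for }j\notin\theta.$$

We compress $\mathcal I$ by subsampling, as in [13]. Draw $N$ rows from $\mathcal I$ with replacement, and estimate $y_j$ by $m/N$ times the sampled count. All $K$ errors are less than $\delta n$ with probability at least $1-2Ke^{-2N\delta^2}>0$.

Thus, for some multiset of $N$ rows of $x$, thresholding the estimates at $n(\mathbb P(H)+2\delta)$ recovers $\theta$. There are at most $\binom{n+N}N=e^{o(n)}$ such multisets. ∎

The second ingredient describes a random part of $\theta$ cheaply. It simulates the Z-channel with shared randomness, as in the reverse Shannon theorem [14], and in successively refined form [15]. We allow $L$ levels of refinement for use in Section 3. The batch result needs only $L=1$.

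**Lemma 2.8 (Codebook).** Let $0<a_1\le\dots\le a_L\le1$. There are random maps $\phi_1,\dots,\phi_L$ on subsets of $[K]$ such that, for every $l$ and $\theta$:

(a) $\phi_l(\theta)\subseteq\theta$;

(b) $\Pr[j\in\phi_l(\theta)]\ge(1-Le^{-n})a_l$ for each $j\in\theta$;

(c) every realization of $(\phi_1,\dots,\phi_l)$ takes at most $(K+1)^3(n+2)^le^{KC(a_l)}$ values.

*Proof.* Map the empty set to itself, and treat each size $s\ge1$ separately. Put $m_0=0$, $m_l=\lceil a_ls\rceil$ and $b_l=b(s,m_l)$. For every set of size $m_{l-1}$, draw a list of $\lceil nb_l/b_{l-1}\rceil$ independent uniform supersets of size $m_l$.

Starting from $\phi_0(\theta)=\emptyset$, let $\phi_l(\theta)$ be the first set in the list of $\phi_{l-1}(\theta)$ that is contained in $\theta$. If there is none, make this and all later values empty.

Each trial succeeds with probability $b_{l-1}/b_l$, so each level fails with probability at most $e^{-n}$. Given success through level $l$, the set $\phi_l(\theta)$ is a uniform $m_l$-subset of $\theta$ by symmetry. This proves (a) and (b).

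Given the earlier levels, level $l$ has at most $(n+2)b_l/b_{l-1}$ outcomes. So sets of size $s$ produce at most $(n+2)^lb_l$ values. Since $(m_l-1)/s\le a_l$, (1) gives $b_l\le K\,b(s,m_l-1)\le K(K+1)e^{KC(a_l)}$. Summing over $s$ proves (c). ∎

### 2.4 Matching the Optimal E-power

Our mechanism scores an output by the distance to a dataset for which that output is correct, as inverse sensitivity mechanisms do [16]. Normalizing such scores, as in the exponential mechanism [17], can cost a factor of two in $\varepsilon$. We leave them unnormalized and abstain with the remaining probability, in the spirit of propose-test-release [18]. Lemma 2.7 is what makes this a well-defined private mechanism.

**Proposition 2.9.** Fix an integer $L\ge1$ and $\eta\in(0,1)$. There are $\delta>0$ and $n_0$ such that the following holds whenever $n\ge n_0\log(2K)$. Put $t_l=l\cdot n$. There is an $\varepsilon$-DP mechanism on $t_L$ rows which, after reading row $t_l$, outputs $W_{1,l},\dots,W_{K,l}\ge0$, such that:

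(a) $\mathbb E^D\sum_{l=1}^LW_{j,l}\le e^{-\delta n}$ for every $D$ with $D_j=\mathbb P$;

(b) $\Pr^D[\log W_{j,l}\ge(1-\eta)A(t_l)]\ge(1-\eta)a(t_l)$ for every $l$ and every $D$ in the model with $D_j=\mathbb Q$.

*Proof.* Write $a_l=a(t_l)$ and $A_l=A(t_l)$. Take $\delta$ small in terms of $L,\eta,\varepsilon,\Delta,R$, and then $n$ large.

**The tree.** Draw the codebook of Lemma 2.8 independently of the data. The values of $(\phi_1,\dots,\phi_l)$ form level $l$ of a rooted tree, and each $\theta$ determines a path from the root to a leaf.

Define a distribution on leaves by picking a uniform level in $[L]$, a uniform node on that level, and any leaf below it. Let $\nu(c)$ be the mass below node $c$. The masses of the children of $c$ sum to $\nu(c)$, and $\nu(c)\ge e^{-KC(a_l)-o(n)}$ on level $l$.

For $c$ on level $l\ge1$, consider the datasets of $t_l$ rows whose prefixes of lengths $t_1,\dots,t_l$ are all typical for one $\theta$ whose path visits $c$. This set is nonempty by Lemma 2.7(a). Let $d_c(x)$ be the distance to it from the first $t_l$ rows of $x$. Then $d_{c'}\ge d_c$ for every child $c'$ of $c$.

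Call $c$ *near* $x$ if $d_c(x)\le t_l(r-4\delta)$. By Lemma 2.7(c), each level has at most $\Lambda=e^{o(n)}$ near nodes.

**The mechanism.** Put $\varepsilon'=\varepsilon-1/n$, $\gamma=(4L\varepsilon+1)\delta$ and $\kappa_l=e^{3(L+1-l)\delta n}$. Give the root weight $w=1$. For $c$ on level $l\ge1$, define

$$v_c(x)=\max\{e^{-\varepsilon'd_c(x)},\ \nu(c)e^{\gamma n-A_l}\},\qquad w_c(x)=\frac{\kappa_lv_c(x)}{1+\kappa_lv_c(x)}.$$

The mechanism starts at the root and does the following at each time $t_l$.

1. From the current node $c$, move to child $c'$ with probability $(1-\frac1n)\,w_{c'}(x)/w_c(x)$. With the remaining probability, halt permanently.
2. After a move, *report* the indices in the last component of $c'$.
3. Set $W_{j,l}=e^{(1-\eta)A_l}$ if $j$ is reported at this level, and $W_{j,l}=0$ otherwise.

We check below that the halting probabilities are positive. The transition probabilities telescope, so a node $c$ on level $l$ is reached with probability $(1-\frac1n)^lw_c(x)$.

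**Two estimates.** Since $d_c\le Ln$, we have $e^{-\varepsilon'd_c}\le e^{L-\varepsilon d_c}$. If $c$ is not near, the inequality $t_lB\ge A_l+KC(a_l)$ shows that the second term in $v_c$ is the larger one. Hence

$$v_c(x)\le\mathbf 1\{c\text{ near }x\}\,e^{-\varepsilon'd_c(x)}+\nu(c)e^{\gamma n-A_l}.\tag{4}$$

Sum (4) over the children $c'$ of a non-root node $c$. Using $d_{c'}\ge d_c$ and $A_{l+1}\ge A_l$, we get

$$\sum_{c'}v_{c'}(x)\le(\Lambda+1)v_c(x)\le e^{\delta n}v_c(x).\tag{5}$$

**Privacy.** Fix the codebook and neighboring datasets $x,x'$. Each of $v_c$, $w_c$ and $1-w_c$ changes by a factor of at most $e^{\varepsilon'}$ between them. This handles transcripts that reach a leaf.

The transcript that halts at a node $c$ on level $l<L$ has probability $(1-\frac1n)^lg_c$, where

$$g_c=w_c-\Big(1-\frac1n\Big)\sum_{c'}w_{c'}.$$

We distinguish two cases. The estimates for $g_c$ in each case hold at both $x$ and $x'$.

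*Case 1: $c$ is not the root and $\kappa_lv_c(x)\le e^{\delta n}$.* By (5),

$$\sum_{c'}w_{c'}\le\kappa_{l+1}e^{\delta n}v_c=e^{-2\delta n}(1+\kappa_lv_c)\,w_c=O(e^{-\delta n})\,w_c.$$

So $g_c=(1+O(e^{-\delta n}))w_c$.

*Case 2: $c$ is the root or $\kappa_lv_c(x)>e^{\delta n}$.* Now $w_c=1-O(e^{-\delta n})$. Let $c^*$ be a child minimizing $d_{c'}(x)$. By Lemma 2.7(b), every other child has $d_{c'}\ge n\Delta/4-1$ at both datasets. By (4), the total weight of these other children is at most

$$e^{3L\delta n}\big(\Lambda e^{-\varepsilon'(n\Delta/4-1)}+e^{\gamma n-nR/2}\big)\le e^{-\delta n},$$

because $\delta$ is small. So $g_c=\frac1n+(1-\frac1n)(1-w_{c^*})+O(e^{-\delta n})$.

In both cases, $g_c$ equals $1+O(ne^{-\delta n})$ times a positive quantity that changes by a factor of at most $e^{\varepsilon'}$. Therefore $g_c>0$ and $g_c(x)/g_c(x')\le e^{\varepsilon'+1/n}=e^\varepsilon$. The mechanism is well defined and $\varepsilon$-DP.

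**Validity.** Suppose that a node $c$ on level $l$ reports $j$. Every $\theta$ whose path visits $c$ then contains $j$, so (T1) gives

$$\varepsilon d_c(x)\ge t_l(R-2\delta)-\sum_{i\le t_l}f(x_{ij}).$$

If $D_j=\mathbb P$, the exponential of this last sum has mean at most one. Sum $w_c\le\kappa_1v_c$ over these nodes and apply (4):

$$\Pr^D[j\text{ is reported at level }l]\le\kappa_1\big(\Lambda e^{L-t_l(R-2\delta)}+e^{\gamma n-A_l}\big)\le e^{-A_l+O(\delta)n}.$$

Here we used $A_l\le t_lR$, and the implied constant depends only on $L$ and $\varepsilon$. Since $A_l\ge nR/2$, we get $\mathbb E^D\sum_lW_{j,l}\le Le^{-\eta nR/2+O(\delta)n}\le e^{-\delta n}$. This is (a).

**Power.** Let $\theta=\theta(D)$. With probability $1-o(1)$, all $L$ prefixes are $\theta$-typical. In that case, whatever the codebook, every non-root node on the path of $\theta$ has $d_c=0$ and $w_c\ge1-e^{-3\delta n}$. The mechanism then follows that path with probability $1-o(1)$.

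The codebook is independent of the data. So by Lemma 2.8(b), each $j\in\theta$ is reported at level $l$ with probability at least $(1-o(1))a_l$. This is (b). ∎

*Proof of the lower bound in Theorem 2.1.* Take $L=1$ and set $E_j=1-\frac1{2K}+W_{j,1}$. For large $n$ we have $e^{-\delta n}\le\frac1{2K}$, so this is a private e-vector. Since $\log E_j\ge-1/K$ always, its e-power is at least $(1-\eta)^2\Gamma_{n,K}-1/K$. Lemma 2.3(b) gives $1/K=o(\Gamma_{n,K})$, and $\eta$ is arbitrary. ∎

## 3 Sequential Setting

Now let the rows arrive one at a time. A *private vector of e-processes* is a sequence $(E_{j,t})$ with three properties:

- The entire output sequence is $\varepsilon$-DP.
- The output at time $t$ depends only on the first $t$ rows.
- Under each $D$ with $D_j=\mathbb P$, the process $(E_{j,t})_t$ is dominated by a non-negative supermartingale with initial mean at most one.

At each fixed time such a process is a private e-vector, so its worst-case e-power is at most $G_{t,K}$.

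For one hypothesis, [1] approaches the optimal rate by multiplying e-values from disjoint batches. Here $\Gamma_{t,K}$ is quadratic in $t$ while $t\ll K$, so adding the optimal e-powers of separate batches falls short. Proposition 2.9 avoids this loss by reusing earlier rows at every level. It remains to remove its finite horizon.

**Theorem 3.1.** In either model, for every $\eta\in(0,1)$ there is a constant $t_0$ with the following property. For every $K$, some private vector of e-processes satisfies

$$\mathbb E^D[\log E_{j,t}]\ge(1-\eta)\,\Gamma_{t,K}$$

for all $t\ge t_0\log(2K)$, all $j$, and all $D$ in the model with $D_j=\mathbb Q$.

*Proof.* Fix an integer $M\ge3$. Apply Proposition 2.9 with $L=M^M-1$ and accuracy $1/M$, obtaining $\delta$ and $n_0$. Put $n_*=\lceil c_0\log(2K)\rceil$, where $c_0\ge n_0$ is large enough that $\sum_{n\ge n_*}e^{-\delta n}\le\frac1{2K}$ for every $K$.

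Draw $U$ uniformly from $\{0,\dots,M-1\}$, and let $s_k=n_*M^{U+kM}$ for $k\ge0$. On rows $s_k+1,\dots,s_{k+1}$, run an independent copy of the mechanism with $n=s_k$. The copies read disjoint rows, so their joint output is $\varepsilon$-DP.

Let $E_{j,t}$ be $1-\frac1{2K}$ plus the sum of all outputs $W_{j,l}$ released by time $t$. This process is nondecreasing. If $D_j=\mathbb P$, its limit has mean at most one. The conditional expectations of that limit form a dominating martingale.

Fix $t\ge n_*M^M$, and let $k$ satisfy $s_k\le t<s_{k+1}$. We have $t\ge Ms_k$ unless $U\equiv\lfloor\log_M(t/n_*)\rfloor\pmod M$, which has probability $1/M$. When $t\ge Ms_k$, copy $k$ has already released level $l=\lfloor t/s_k\rfloor-1$, and this level uses $ls_k\ge(1-2/M)t$ rows. Proposition 2.9(b) and Lemma 2.3(b) now give

$$\mathbb E^D[\log E_{j,t}]\ge\Big(1-\frac1M\Big)^3\Big(1-\frac2M\Big)^2\Gamma_{t,K}-\frac1K.$$

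Once $tR\ge2$, Lemma 2.3(b) also gives $1/K\le2\Gamma_{t,K}/(tR)$. Choose $M$ large, and then $t_0$ large. ∎

## 4 A Numerical Example

Take $\mathbb P=\mathrm{Bernoulli}(0.3)$, $\mathbb Q=\mathrm{Bernoulli}(0.7)$ and $\varepsilon=1$. Then $\Delta=0.4$, $E^*(x)=e^x/(0.7+0.3e)$ and $R\approx0.284$. The table evaluates the asymptotic formulas of Corollary 2.2.

| Method | Largest $K$ tested at the full rate $R$ | Total e-power for $K\gg n$ |
|---|---|---|
| Dividing the budget | $1$ | at most $0.4\,n$ |
| Optimal, dependent model | $0.167\,n$ | $0.109\,n^2$ |
| Optimal, independent model | $1.03\,n$ | $0.553\,n^2$ |

With independent attributes, one can test more hypotheses than there are participants, each with the same first-order e-power as if it had the whole budget.

## 5 Conclusion

We determined the first-order optimal e-power of many simple tests that share one pure privacy budget, and showed that anytime validity costs nothing at this order. Multiplicity is paid for through the description length of the reported discoveries.

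Our optimal mechanism is not computationally efficient. Its power guarantee assumes that every marginal is exactly $\mathbb P$ or $\mathbb Q$, although its validity and privacy do not. Appendix B removes both restrictions while keeping the order $n^2$. The sharp constant remains open when the other marginals are arbitrary, and when $K$ is exponential in $n$.

## A The Z-channel and the proof of Lemma 2.3

As a mutual information, $I_p(a)$ is non-negative, concave in $p$ and convex in $a$. It vanishes at $a=0$. Hence $I_p$ and $C$ are convex and nondecreasing in $a$, and $C(\lambda a)\le\lambda C(a)$ for $0\le\lambda\le1$.

For $0<a<1$, put $y=(1-a)^{-(1-a)/a}$. Differentiating in $p$ shows that $I_p(a)$ is maximized at $p=1/(a+y)$, with value $\log(1+a/y)$. The inequalities $a\le-\log(1-a)\le a/(1-a)$ give $2-a\le y\le e$, so the maximizer lies in $[\frac14,\frac12]$.

The closed form shows that $C$ is smooth on $(0,1)$, that $C(a)\sim a/e$ as $a\to0$, and that $C'(a)\to\infty$ as $a\to1$. By convexity, $C$ is strictly increasing.

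*Proof of Lemma 2.3.* (a) The function $a\mapsto a(tB-KC(a))$ is concave. Its maximizer $a_0(t)\in(0,1)$ solves $K(C(a_0)+a_0C'(a_0))=tB$, so it increases with $t$. So does

$$A_0(t)=tB-KC(a_0)=Ka_0C'(a_0).$$

Convexity gives $a_0C'(a_0)\ge C(a_0)$, and hence $A_0\ge tB/2\ge tR/2$.

Let $a_1(t)$ be the largest $a\le1$ with $KC(a)\le t(B-R)$. It is nondecreasing in $t$. If $A_0\le tR$, then $a_1\le a_0$, and $a_0$ attains $\Gamma_{t,K}$. Otherwise $a_1>a_0$, and the objective equals $atR$ up to $a_1$ and decreases afterwards. So $a(t)=\max\{a_0,a_1\}$ and $A(t)=\min\{A_0,tR\}$ have the stated properties.

(b) For the first bound, take $a=\min\{1,tR/(2K)\}$ and use $C(a)\le a$. For the second, use $\lambda a(t)$ as the candidate at time $\lambda t$.

(c) The function $a\min\{tR,\ tB-KI_p(a)\}$ is continuous on $[0,1]\times[\frac14,\frac12]$. It is concave in $a$, because $aI_p(a)$ is convex. It is quasi-convex in $p$, because it is a nondecreasing function of the convex function $-I_p(a)$. Under these conditions Sion's theorem [19] allows $\max_a$ and $\min_p$ to be exchanged, and $\max_a\min_p$ equals $\Gamma_{t,K}$. ∎

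## B An efficient mechanism with quadratic total e-power

The order $n^2$ can be reached by combining $E^*$ with the $\ell_\infty$ noise of [8, Theorem 4.1] and a moment correction of the kind used in [1, 4].

**Proposition B.1.**

(a) If $K<nR$, some private e-vector has $\mathbb E^D[\log E_j]=nR-K\log(enR/K)$ for every $D$ with $D_j=\mathbb Q$, whatever its other marginals.

(b) If $nR\ge12$ and $K\ge nR/3$, then in both models

$$\frac{(nR)^2}{10}\le KG_{n,K}\le48\,n\varepsilon(1+n\varepsilon).$$

The lower bound also holds for arbitrary other marginals.

*Proof.* (a) Let $Z\in\mathbb R^K$ have density proportional to $e^{-\Vert z\Vert_\infty}$. Then $\Vert Z\Vert_\infty\sim\mathrm{Gamma}(K,1)$, and $Z$ can be sampled in $O(K)$ arithmetic operations [8].

Let $T_j=\sum_i\log E^*(X_{ij})$. The vector $T$ has $\ell_\infty$ sensitivity $\varepsilon$, so $T+Z$ is $\varepsilon$-DP. With $\lambda=1-K/(nR)$, set

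$$E_j=(1-\lambda)^K\exp\big(\lambda(T_j+Z_j)\big).$$

If $D_j=\mathbb P$, Jensen's inequality gives $\mathbb E[e^{\lambda T_j}]\le1$. Also $\mathbb E[e^{\lambda Z_j}]\le\mathbb E[e^{\lambda\Vert Z\Vert_\infty}]=(1-\lambda)^{-K}$. So $E_j$ is valid. If $D_j=\mathbb Q$, its e-power is $\lambda nR+K\log(1-\lambda)$, which is the stated value.

(b) Apply (a) to a uniformly random set of $m=\lceil nR/4\rceil$ columns, and output $1$ for the others. With $y=m/(nR)\in[\frac14,\frac13]$, the total e-power is $(nR)^2\,y(1-y+y\log y)$. The factor depending on $y$ is concave on this interval and exceeds $1/10$ at both endpoints.

For the upper bound, take $p=1/2$ in Section 2.2. Let $F_j$ be the likelihood ratio of the output given $j\in\Theta$ against the output given $j\notin\Theta$. Group privacy gives $F_j\le e^{n\varepsilon}$. Jensen's inequality gives

$$\mathbb E[\log(E_j/F_j)\mid j\in\Theta]\le\log\mathbb E[E_j\mid j\notin\Theta]\le0.$$

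Lemma 2.6 with $z=n\varepsilon$ now yields $KG_{n,K}/2\le24(1+n\varepsilon)n\varepsilon$. ∎
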